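\documentclass{amsart}
\usepackage{amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\B{\mathscr{B}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title[The best linear rate of the TBDA]{The Best Linear Rate of the
Triple-Bregman Primal-Dual Algorithm with Constant Parameters: Exact for
Regularized Least Squares, Asymptotic for General Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The triple-Bregman balanced primal-dual algorithm (TBDA) of Yu and He adds a
dual prediction step to the primal-dual hybrid gradient (PDHG) method. Suitably
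tuned, it converges like $\omega^{-N}$ on strongly convex-concave saddle point
problems. We ask how large $\omega$ can be for any constant choice of its four
parameters, when the two dual kernels coincide. Let $\kappa$ be the norm of the
coupling matrix divided by the geometric mean of the two strong convexity
moduli. With Euclidean kernels, planar examples show that
$\omega\le\rho_*^{-2}$, where $\rho_*\in(0,1)$ solves
$(1+\kappa^2)(1-\rho)^2(1+\rho^2)=(1+\rho)(1+2\rho^2)$. For every $\kappa$,
explicit parameters attain this bound on all least squares problems with a
strongly convex, possibly nonsmooth regularizer. Thus the best value of
$\kappa\ln\omega$ for these problems tends to $2\sqrt3$ as $\kappa\to\infty$.
For general objective functions and Euclidean kernels, the PDHG limit of the
TBDA reaches $3.2$. In the worst case over differentiable $1$-strongly convex
kernels, the best value tends to $1$, so the exponent given by the analysis of
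Yu and He is asymptotically optimal in that generality.
\end{abstract}

\maketitle

\section{Introduction}\label{sec1}
The subject of this paper is the saddle point problem
\begin{equation}\label{sdp}
\min_{x}\max_{y}\; f(x)+\ip{Ax}{y}-g(y),
\end{equation}
where $x$ and $y$ range over Euclidean spaces, $A$ is a matrix, and $f$ and $g$
are proper closed convex functions, which may include constraints. A basic case
with an easy dual subproblem is $g(y)=\frac{\varrho_2}{2}\|y\|^2+\ip{b}{y}$.
Then \eqref{sdp} is the regularized least squares problem
\begin{equation}\label{ls}
\min_x\; f(x)+\frac1{2\varrho_2}\|Ax-b\|^2 .
\end{equation}

Building on \cite{CHZ,HWY}, Yu and He \cite{YH} proposed the triple-Bregman
balanced primal-dual algorithm (TBDA) for \eqref{sdp}. With Bregman distances
$\B_\phi$, $\B_\psi$ and $\B_\varphi$, it iterates
\begin{equation}\label{tbda}
\left\{\begin{aligned}
\tilde y^{k+1}&=\arg\min_y\{g(y)-\ip{Ax^k}{y}+\gamma\B_\phi(y,y^k)\},\\
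x^{k+1}&=\arg\min_x\{f(x)+\ip{Ax}{\tilde y^{k+1}}+\mu\B_\psi(x,x^k)\},\\
\bar x^{k+1}&=x^{k+1}+\sigma(x^{k+1}-x^k),\\
y^{k+1}&=\arg\min_y\{g(y)-\ip{A\bar x^{k+1}}{y}+\tau\B_\varphi(y,y^k)\}.
\end{aligned}\right.
\end{equation}
We also allow $\gamma=\infty$, meaning $\tilde y^{k+1}=y^k$, which gives the
primal-dual hybrid gradient (PDHG) method \cite{CP11,CP16}. Suppose that $f$
and $g$ are strongly convex relative to $\psi$ and $\varphi$, with moduli
$\varrho_1$ and $\varrho_2$. The accelerated TBDA \cite[Algorithm 3]{YH} takes
an input $\omega>1$ and sets $\mu=\varrho_1/(\omega-1)$ and
$\tau=\varrho_2/(\omega-1)$. By \cite[Theorem 4.3]{YH}, it converges like
$\omega^{-N}$ provided that a certain inequality holds along the iterates. This
leaves open how large $\omega$ can be, and whether the prediction step helps to
increase it.

Let the kernels be $1$-strongly convex, and put
$\kappa=\|A\|/\sqrt{\varrho_1\varrho_2}$. The order $\ln\omega\asymp1/\kappa$
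is optimal for a broad class of methods \cite{ZHZ}. What remains to be found is
the size of $\kappa\ln\omega$, to which the number of iterations is inversely
proportional. As $\kappa\to\infty$, the Bregman analyses in \cite{CP16,YH} give
the value $1$, and the Euclidean analysis in \cite{CP11} gives $2$. The value
$2$ is also that of the triple momentum method \cite{VFL} on smooth problems
with condition number $1+\kappa^2$. If both $f$ and $g$ are multiples of the
squared norm, then the PDHG method with $\sigma=0$ contains successive
over-relaxation, which gives $4$ \cite{Young}. Enlarged step size ranges for the
PDHG method on merely convex problems were obtained in \cite{BUG,HMXY,LY,U}. All
of them keep $\|A\|^2/(\mu\tau)$ at or below $2$. We know of no earlier result
that determines the best linear rate of either method on a class of nonsmooth
problems with general $A$.

We optimize over all constant parameters $(\mu,\gamma,\tau,\sigma)$, always with
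$\phi=\varphi$. Let $\omega_{\rm LS}$, $\omega_{\rm E}$ and $\omega_{\rm B}$ be
the best worst-case factors for \eqref{ls} with Euclidean kernels, for
\eqref{sdp} with Euclidean kernels, and for \eqref{sdp} with arbitrary
differentiable $1$-strongly convex kernels (see Definition \ref{def}). Our main
result is that, for every $\kappa>0$,
\begin{equation}\label{rho}
\omega_{\rm LS}=\rho_*^{-2},\qquad\text{where}\quad
1+\kappa^2=\frac{(1+\rho_*)(1+2\rho_*^2)}{(1-\rho_*)^2(1+\rho_*^2)},
\quad 0<\rho_*<1.
\end{equation}
We also prove that, as $\kappa\to\infty$,
\begin{equation}\label{consts}
\kappa\ln\omega_{\rm LS}\to2\sqrt3,\qquad
3.2-o(1)\le\kappa\ln\omega_{\rm E}\le2\sqrt3+o(1),\qquad
\kappa\ln\omega_{\rm B}\to1 .
\end{equation}
Hence the exponent of \cite{YH} is asymptotically optimal over general kernels,
whereas Euclidean kernels allow it to be more than tripled. Our optimal
parameters for \eqref{ls} satisfy $\tau/\gamma\to1/6$ and
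$\|A\|^2/(\mu\tau)\to3$, which is outside the range $\tau/\gamma>1/2$ of
\cite[Remark 3.3]{YH}. We do not determine $\omega_{\rm E}$ exactly. However,
the value $3.2$ is reached with $\gamma=\infty$, so for large $\kappa$ the
prediction step improves the worst-case Euclidean exponent of the PDHG method by
at most $8.3\%$.

Three ideas in the proofs have precedents. Our planar spirals are contracting
analogues of the roots-of-unity cycles that Goujaud, Taylor and Dieuleveut
\cite{GTD} built for the heavy-ball method. Our convergence proofs sum convexity
inequalities over several iterates with geometric weights, as Lessard, Recht and
Packard \cite{LRP} do. Interpolating a kernel together with the objective goes
back to Dragomir, Taylor, d'Aspremont and Bolte \cite{DTAB}.

Four sections follow. Section \ref{sec2} fixes the problem classes and records a
consequence of cyclic monotonicity. Section \ref{sec3} treats Euclidean kernels,
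and Section \ref{sec4} treats general kernels. Section \ref{sec5} lists what
remains open.

\section{Preliminaries}\label{sec2}
For a differentiable convex $\psi$, let
$\B_\psi(u,x)=\psi(u)-\psi(x)-\ip{\nabla\psi(x)}{u-x}$. We will use the
three-point identity
\begin{equation}\label{three}
\ip{\nabla\psi(x^+)-\nabla\psi(x)}{u-x^+}
=\B_\psi(u,x)-\B_\psi(u,x^+)-\B_\psi(x^+,x).
\end{equation}
We identify $\R^2$ with $\C$, so that $\ip{a}{b}=\Re(\bar ab)$, and we write
$\Delta a_k=a_k-a_{k-1}$ for any sequence.

After rescaling $x$, $y$ and the kernels, we may assume that
$\varrho_1=\varrho_2=1$ and $\|A\|\le\kappa$. We consider three nested classes
of instances, each in all dimensions.
\begin{itemize}
\item[(B)] The kernels $\psi$ and $\phi=\varphi$ are differentiable and
$1$-strongly convex on the whole space, and $f-\psi$ and $g-\varphi$ are proper
closed convex.
\item[(E)] In addition, all kernels equal $\frac12\|\cdot\|^2$.
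\item[(LS)] In addition, $g(y)=\frac12\|y\|^2+\ip by$ for some $b$.
\end{itemize}
Each instance has a unique saddle point $(\hat x,\hat y)$. As in \cite{YH}, let
\[
\mathcal P(x)=f(x)-f(\hat x)+\ip{A^\top\hat y}{x-\hat x},\qquad
\mathcal D(y)=g(y)-g(\hat y)-\ip{A\hat x}{y-\hat y},
\]
and $\mathcal G(x,y)=\mathcal P(x)+\mathcal D(y)$. Strong convexity gives
$\mathcal G(x,y)\ge\frac12\|y-\hat y\|^2$. We measure the error by
\[
E_N=\B_\psi(\hat x,x^N)+\B_\varphi(\hat y,y^N).
\]
The ergodic gap used in \cite{YH} is discussed in Remarks \ref{gapE} and
\ref{gapB}.

\begin{definition}\label{def}
A factor $\omega$ is \emph{attainable} on a class if there are
$\mu,\tau\in(0,\infty)$, $\gamma\in(0,\infty]$, $\sigma\ge0$ and $C<\infty$ such
that
\[
E_N\le C\omega^{-N}\big(E_0+\mathcal P(x^0)\big)
\]
for all instances in the class, all starting points and all $N$. The suprema of
the attainable factors on the three classes are denoted by
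$\omega_{\rm B}\le\omega_{\rm E}\le\omega_{\rm LS}$.
\end{definition}

Whenever $\rho\in(0,1)$ is given, we put $t=\rho+1/\rho>2$. The fraction in
\eqref{rho} increases from $1$ to $\infty$ on $(0,1)$, so $\rho_*$ is well
defined, and $\kappa(1-\rho_*)\to\sqrt3$ as $\kappa\to\infty$. An equivalent
form of the equation for $\rho=\rho_*$ is
\begin{equation}\label{rho2}
\frac{\kappa^2(1-\rho)^2}{\rho}=\frac{3t+\rho-\rho^2}{t}.
\end{equation}

\begin{lemma}\label{cyc}
Let $F$ be convex and $u^k\in\partial F(x^k)$ for $k\ge1$. Let $d_k$ and $h_k$
be fixed positive multiples of $\rho^{-k}\Delta x^k$ and $\rho^{-k}\Delta u^k$.
If $a_2\ge0$, $a_1\ge ta_2$ and $a_0+a_2\ge ta_1$, then
\[
\ip{h_k}{a_0d_k+a_1d_{k-1}+a_2d_{k-2}}\ge J_k-J_{k-1}\qquad(k\ge4),
\]
where $J_k\ge0$ is a fixed linear combination of $\ip{h_k}{d_k}$,
$\ip{h_k}{d_{k-1}}$ and $\ip{h_{k-1}}{d_{k-1}}$.
\end{lemma}

\begin{proof}
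Adding the subgradient inequalities around the cycle
$x^{k-r},\dots,x^k,x^{k-r}$ gives
$\sum_{k-r<j\le i\le k}\ip{\Delta u^i}{\Delta x^j}\ge0$. Put
$m_k=\ip{h_k}{d_k}$ and $n_k=\ip{h_k}{d_{k-1}}$. The cases $r=1,2,3$ state that
$m_k\ge0$ and
\begin{align*}
I_k&:=\rho m_k+\rho^{-1}m_{k-1}+n_k\ge0,\\
I_k'&:=\rho^2m_k+m_{k-1}+\rho^{-2}m_{k-2}+\rho n_k+\rho^{-1}n_{k-1}
+\ip{h_k}{d_{k-2}}\ge0.
\end{align*}
Moreover,
\begin{align*}
\ip{h_k}{td_k+d_{k-1}}&=I_k+\Delta(\rho^{-1}m_k),\\
\ip{h_k}{(t^2-1)d_k+td_{k-1}+d_{k-2}}&=I'_k+\Delta(\rho^{-1}I_k+\rho^{-2}m_k).
\end{align*}
The claim follows because $(a_0,a_1,a_2)$ equals
\[
a_2(t^2-1,t,1)+(a_1-ta_2)(t,1,0)+(a_0+a_2-ta_1)(1,0,0).\qedhere
\]
\end{proof}

\section{The Best Factor with Euclidean Kernels}\label{sec3}
In this section, we first reduce the TBDA on the class (LS) to a scheme with
three parameters. We then construct slow orbits for every parameter choice, and
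finally show that one choice matches them. Throughout, we write
$f=\frac12\|\cdot\|^2+F$ and $g=\frac12\|\cdot\|^2+G$.

\subsection{A reduced scheme}
Define the effective extrapolation parameter
\begin{equation}\label{s}
s=\frac{\gamma\sigma+\tau}{\gamma+1}\ge0,
\end{equation}
with $s=\sigma$ if $\gamma=\infty$.

\begin{lemma}\label{red}
Consider an instance of {\rm(LS)}, or an instance of {\rm(E)} with
$\gamma=\infty$. Then $x^k$ and $v^k:=\tilde y^{k+1}$ are determined by
\begin{equation}\label{scheme}
\left\{\begin{aligned}
u^k+x^k+\mu\Delta x^k&=-A^\top v^{k-1},& u^k&\in\partial F(x^k),\\
w^k+v^k+\tau\Delta v^k&=A(x^k+s\Delta x^k),& w^k&\in\partial G(v^k),
\end{aligned}\right.
\end{equation}
for $k\ge1$. Every pair $(x^0,v^0)$ arises from some starting point.
\end{lemma}

\begin{proof}
For $\gamma=\infty$, these are the optimality conditions of \eqref{tbda}.
Otherwise, the two dual steps read
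\begin{align}
(\gamma+1)v^k&=\gamma y^k+Ax^k-b,\label{pred}\\
y^k+\tau\Delta y^k&=A(x^k+\sigma\Delta x^k)-b.\notag
\end{align}
Applying $1+\tau\Delta$ to \eqref{pred} gives the second line of \eqref{scheme}
with $w^k=b$. Equation \eqref{pred} can also be solved for $y^0$.
\end{proof}

We look for orbits of \eqref{scheme} of the form $x^k=z^k$, in $\R$ or in $\C$,
with $A=aI$ and $G=0$. Put $D=1-1/z$. The second line holds with
$v^k=a\frac{1+sD}{1+\tau D}z^k$. The first line then holds if
\begin{equation}\label{alpha}
\alpha z^k\in\partial F(z^k)\quad(k\ge0),\qquad\text{where}\quad
\alpha=a^2(D-1)\frac{1+sD}{1+\tau D}-(1+\mu D).
\end{equation}
For real $z$ and $\alpha\ge0$, we can take $F(x)=\alpha x^2/2$.

\subsection{A lower bound for all parameters}
Let $\varpi=e^{2\pi i/3}$, and define the real-linear functional
\[
\Lambda(\alpha)=(2t-1)\Re\alpha-\sqrt3\,\Im\alpha .
\]

\begin{lemma}\label{spiral}
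Let $0<\rho<1$ and $z=\rho\varpi$. If $\Im\alpha\ge0$ and $\Lambda(\alpha)\ge0$,
then there is a convex $F:\C\to\R$ with $0\in\partial F(0)$ and
$\alpha z^k\in\partial F(z^k)$ for all $k\ge0$.
\end{lemma}

\begin{proof}
If $\alpha=0$, take $F=0$. Otherwise $\Re\alpha>0$, and we may assume that
$\Re\alpha=1$. Set
\[
F=\sup_{k\ge0}\ell_k,\qquad
\ell_k(x)=\ip{\alpha z^k}{x}-\frac{\rho^{2k}}{1+\rho}.
\]
This function is finite and convex. For $j\in\mathbb Z$, the inequality
$\ell_k(z^{k+j})\le\ell_{k+j}(z^{k+j})$ is equivalent to
\[
\ip{\alpha}{\varpi^j}\le\frac{\rho^{-j}+\rho^{j+1}}{1+\rho}.
\]
The right-hand side equals $1$ for $j\in\{0,-1\}$, and is at least $t-1>1$ for
all other $j$. The left-hand side equals $1$ if $j\equiv0\pmod3$, is at most
$t-1$ if $j\equiv1$, and is negative if $j\equiv2$. Thus the inequality always
holds, and $F(z^k)=\ell_k(z^k)$. This gives $\alpha z^k\in\partial F(z^k)$, and
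letting $k\to\infty$ gives $0\in\partial F(0)$.
\end{proof}

\begin{theorem}\label{lower}
For every $\kappa>0$ and every choice of $(\mu,\gamma,\tau,\sigma)$, there are
an instance of {\rm(LS)} with finite $f$, in which $x$ and $y$ have dimension at
most two, and a starting point such that $E_N\ge\frac12\rho_*^{2N}$ for all $N$.
In particular, $\omega_{\rm E}\le\omega_{\rm LS}\le\rho_*^{-2}$.
\end{theorem}

\begin{proof}
Let $\rho=\rho_*$ and $\mu_*=\rho/(1-\rho)$. All instances below have $G=0$ and
saddle point $(0,0)$. For $A=0$ and $F=0$, one iteration multiplies $x$ by
$\mu/(1+\mu)$ and $y$ by $\tau/(1+\tau)$. This proves the claim if
$\max\{\mu,\tau\}>\mu_*$, so assume that $\mu,\tau\le\mu_*$.

Take $a=\kappa$ in \eqref{alpha}. Let $\alpha_2$ and $\alpha_3$ be the values of
$\alpha$ for $z=-\rho$ and $z=\rho\varpi$, respectively. We first show that it
is enough to prove
\begin{equation}\label{alt}
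\alpha_2\ge0\quad\text{or}\quad\Lambda(\alpha_3)\ge0.
\end{equation}
In the first case, a quadratic $F$ produces the orbit $x^k=(-\rho)^k$. In the
second case, $D=1+e^{i\pi/3}/\rho$ and
$1+\mu_*D=(1+e^{i\pi/3})/(1-\rho)$. Hence the arguments of $1+\mu D$ and
$1+\tau D$ lie in $[0,\pi/6]$, and the first term of $\alpha_3$ has its argument
in $[\pi/6,2\pi/3]$. It follows that $\Im(e^{-i\pi/6}\alpha_3)\ge0$. Therefore,
\[
(2t-1)\Re\alpha_3\ge\sqrt3\,\Im\alpha_3\ge\Re\alpha_3,
\]
which forces $\Im\alpha_3\ge0$. Lemma \ref{spiral} then produces the orbit
$x^k=(\rho\varpi)^k$.

To prove \eqref{alt}, put
\[
q=\frac{\tau}{\rho(1+\tau)}\in(0,1],\qquad
S=\frac{\kappa^2(1-\rho)(1-\rho q)}{\rho},\qquad \zeta=\frac\rho z .
\]
Then \eqref{alpha} becomes
\begin{equation}\label{alpha2}
(1-\rho)\alpha=S\,\frac{s\zeta^2/\rho-(1+s)\zeta}{1-q\zeta}-(1-\zeta)
+(1-\rho)(\mu_*-\mu)D .
\end{equation}
Suppose that \eqref{alt} fails. For $\zeta=-1$, we have $D>0$, so
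\begin{equation}\label{f1}
S(1+s+s/\rho)<2(1+q).
\end{equation}
For $\zeta=\bar\varpi$, we have $\Lambda(D)>0$, $\Lambda(1)=2t-1$,
$\Lambda(\zeta)=2-t$ and $\Lambda(\zeta^2)=-t-1$. Since
$(1-q\zeta)^{-1}=(1-q\bar\zeta)/(1+q+q^2)$, applying $\Lambda$ to
\eqref{alpha2} gives
\begin{equation}\label{f2}
S\big((1+s)m_1-sm_2/\rho\big)<3(t-1)(1+q+q^2),
\end{equation}
where $m_1=t-2+q(2t-1)$ and $m_2=t+1-q(t-2)$. The number $m_2-\rho m_1$
decreases in $q$ and equals $3\rho(1-\rho)>0$ at $q=1$. We multiply \eqref{f1}
by this number, multiply \eqref{f2} by $1+\rho$, and add. The parameter $s$
cancels, leaving
\begin{equation}\label{f3}
S\big(2t-1+q(t+1)\big)<2(1+q)(m_2-\rho m_1)+3(1+\rho)(t-1)(1+q+q^2).
\end{equation}

Both sides are quadratic in $q$. The left-hand side is concave. The right-hand
side has leading coefficient $(1-\rho)(t+1)$, so it is convex. At $q=1$, both
sides equal $3(3t+\rho-\rho^2)$ by \eqref{rho2}. At $q=0$, \eqref{rho2} gives
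$S\ge3/(1-\rho)\ge3(1+\rho)$, while the right-hand side is $5t-1+\rho(t+1)$. The
left-hand side is then larger by at least $t-2+\rho(5t-4)>0$. Thus \eqref{f3} is
false on all of $[0,1]$, which proves \eqref{alt}.
\end{proof}

\subsection{Convergence analysis}
For $\rho\in(0,1)$ and $\beta>0$, choose
\begin{equation}\label{tune}
\mu=\tau=\frac\rho{1-\rho},\qquad s=\rho\beta\chi,\qquad\text{where}\quad
\chi=\frac1{1+(1-\rho)\beta}.
\end{equation}
We introduce $B=(1-\rho)\sqrt{\chi/\rho}\,A$ and the scaled increments
\[
d_k=\frac{\Delta x^k}{\rho^k},\quad
h_k=\frac{(1-\rho)\Delta u^k}{\rho^k},\quad
c_k=\frac{\Delta v^k}{\rho^k\sqrt{\rho\chi}},\quad
l_k=\frac{(1-\rho)\Delta w^k}{\rho^k\sqrt{\rho\chi}}.
\]
Taking differences in \eqref{scheme} and using $1+s=(1+\beta)\chi$, we obtain
\begin{equation}\label{inc}
-h_k=\Delta d_k+B^\top c_{k-1},\qquad
-l_k=\Delta c_k-B(d_k+\beta\Delta d_k)\qquad(k\ge2).
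\end{equation}

Below, the constants in $O(\cdot)$ depend only on $\kappa$ and the parameters.
Proximal maps are nonexpansive, and the saddle point is a fixed point of
\eqref{tbda}. Hence the scaled increments with $k\le3$ are $O(\sqrt{E_0})$. It
will suffice to prove that
\begin{equation}\label{goal}
\sup_k\big(\|d_k\|+\|c_k\|\big)=O(\sqrt{E_0}).
\end{equation}
Indeed, \eqref{goal} implies that $(x^k,v^k)$ converges with error
$O(\rho^k\sqrt{E_0})$. The limit is $(\hat x,\hat y)$ by \eqref{scheme} and the
closedness of subdifferentials. Using \eqref{pred} if $\gamma<\infty$, we get
$E_N=O(\rho^{2N}E_0)$.

\begin{theorem}\label{upper}
Let $\kappa>0$ and $\rho=\rho_*$. Choose the parameters so that
\[
\mu=\tau=\frac{\rho}{1-\rho},\qquad
s=\frac{\rho(1-\rho+\rho^2)}{3+4\rho^2-\rho^3},
\]
for example by taking $\sigma=0$ and $\gamma=\tau/s-1>0$. Then
$E_N=O(\rho_*^{2N}E_0)$ on the class {\rm(LS)}. Consequently,
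$\omega_{\rm LS}=\rho_*^{-2}$, and this factor is attainable.
\end{theorem}

\begin{proof}
This is the choice \eqref{tune} with $\beta=\frac{t-1}{2(t+1)}$, for which
$\chi=2(t+1)/(3t+\rho-\rho^2)$. By \eqref{rho2},
$\|B\|^2\le2(t+1)/t=4/(1+2\beta)$. Thus
\[
M=I-\tfrac{1+2\beta}{4}B^\top B
\]
is positive semidefinite. Write $\|d\|_M^2=\ip{d}{Md}$, and put
\[
p_k=\frac{td_k+d_{k-1}}{t+1}=d_k+(\beta-\tfrac12)\Delta d_k,\qquad
r_k=c_k-\tfrac12Bd_k .
\]
Since $l_k=0$, \eqref{inc} gives $\Delta r_k=Bp_k$. Therefore,
\begin{align*}
\ip{c_{k-1}}{Bp_k}
&=\tfrac12\Delta\|r_k\|^2-\tfrac12\ip{B(p_k-d_{k-1})}{Bp_k}\\
&=\tfrac12\Delta\|r_k\|^2-\tfrac{1+2\beta}4\ip{B\Delta d_k}{Bp_k}.
\end{align*}
The first equation in \eqref{inc} now yields
\[
-\ip{h_k}{p_k}=\tfrac12\Delta\|r_k\|^2+\ip{M\Delta d_k}{p_k}
=\tfrac12\Delta\big(\|r_k\|^2+\|d_k\|_M^2\big)+\beta\|\Delta d_k\|_M^2 .
\]
By Lemma \ref{cyc} with $(a_0,a_1,a_2)=(t,1,0)/(t+1)$, the sequence
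$\|r_k\|^2+\|d_k\|_M^2+2J_k$ is nonincreasing for $k\ge3$. Hence $\|r_k\|$ and
$\|d_k\|_M$ are $O(\sqrt{E_0})$. The same is true of $\|p_k\|$, because
\[
\|p_k\|^2=\|p_k\|_M^2+\tfrac{1+2\beta}4\|\Delta r_k\|^2 .
\]
Finally, $\|d_k\|\le\frac32\|p_k\|+\frac12\|d_{k-1}\|$ and
$c_k=r_k+\frac12Bd_k$, which proves \eqref{goal}. Theorem \ref{lower} gives the
last assertion.
\end{proof}

\begin{remark}
For $\kappa^2=31/5$, we have $\rho_*=1/2$, and the parameters
$(\mu,\gamma,\tau,\sigma)=(1,28/3,1,0)$ attain $\omega=4$. The factor
$1+2/\kappa$ of \cite{CP11} is about $1.80$ here. For every $\kappa$,
\eqref{rho} shows that $\rho_*$ is smaller than the triple momentum factor
$1-(1+\kappa^2)^{-1/2}$.
\end{remark}

\begin{remark}\label{gapE}
The factor $\rho_*^{-2}$ also governs the primal-dual gap. In Theorem
\ref{upper}, the subgradient inequality and \eqref{scheme} bound each of
$\mathcal P(x^N)$ and $\mathcal D(\tilde y^N)$, for $N\ge2$, by the inner
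product of two vectors of size $O(\rho_*^N\sqrt{E_0})$. Conversely, run
\cite[Algorithm 3]{YH} with an input $\omega>\rho_*^{-2}$. Then
$\mu=\tau<\mu_*$, so the proof of Theorem \ref{lower} gives an orbit on which
$\tilde y^k$ is a nonzero multiple of $z^k$ with $|z|=\rho_*$. Since
$|\omega z|>1$, the average
\begin{equation}\label{avg}
\mathbf y^N=\sum_{k=1}^N\omega^{k-1}\tilde y^k\Big/\sum_{k=1}^N\omega^{k-1}
\end{equation}
has exact order $\rho_*^N$. Hence the ergodic gap of \cite[Theorem 4.3]{YH} is
not $O(\omega^{-N})$, whatever $\gamma$ and $\sigma$ are.
\end{remark}

When $g$ is also nonsmooth, a longer cyclic inequality in the dual variable
brings us close to the bound of Theorem \ref{lower}.

\begin{theorem}\label{general}
Let $\kappa\ge10$, and define $\rho\in(0,1)$ by $\kappa(1-\rho)=1.6\sqrt\rho$.
Choose \eqref{tune} with $\beta=0.27$, $\gamma=\infty$ and $\sigma=s$. Then
$E_N=O(\rho^{2N}E_0)$ on the class {\rm(E)}. Consequently,
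$\ln\omega_{\rm E}\ge4\operatorname{arsinh}(0.8/\kappa)$.
\end{theorem}

\begin{proof}
Here $\|B\|\le1.6$ and $t=2+2.56/\kappa^2<67/33$. Thus Lemma \ref{cyc} applies
to $F$ and $G$ with the respective combinations
\[
p_k=0.76d_k+0.24d_{k-1},\qquad q_k=0.59c_k+0.33c_{k-1}+0.08c_{k-2}.
\]
Let $J_k\ge0$ be the sum of the two sequences that it provides. Expanding
\eqref{inc} gives the identity
\[
-\ip{h_k}{p_k}-\ip{l_k}{q_k}=\Delta W_k+U_k,
\]
where
\begin{align*}
W_k&=\tfrac12\|d_k\|^2+\tfrac12\|c_k\|^2-\ip{0.51c_k+0.08\Delta c_k}{Bd_k},\\
U_k&=0.26\|\Delta d_k\|^2+0.09\|\Delta c_k\|^2
-0.08\ip{\Delta c_k}{\Delta c_{k-1}}-\ip{r_k}{B\Delta d_k},\\
r_k&=0.1593\Delta c_k-0.1016\Delta c_{k-1}.
\end{align*}
These decimals are exact. Young's inequality gives
$\ip{r_k}{B\Delta d_k}\le0.26\|\Delta d_k\|^2+\frac{32}{13}\|r_k\|^2$. Expanding
$\|r_k\|^2$, we find
\begin{align*}
U_k&\ge0.0275\|\Delta c_k\|^2-0.0255\|\Delta c_{k-1}\|^2
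-0.0004\|\Delta c_k\|\,\|\Delta c_{k-1}\|\\
&\ge0.027\big(\|\Delta c_k\|^2-\|\Delta c_{k-1}\|^2\big).
\end{align*}
Therefore, $W_k+0.027\|\Delta c_k\|^2+J_k$ is nonincreasing for $k\ge3$. It is
at least
\[
\tfrac12\|d_k\|^2+\tfrac12\|c_k\|^2+0.027\|\Delta c_k\|^2
-\big(0.816\|c_k\|+0.128\|\Delta c_k\|\big)\|d_k\|.
\]
This quadratic form is positive definite, since
$0.816^2/2+0.128^2/0.108<0.485$. Hence \eqref{goal} holds.
\end{proof}

\section{The Best Factor with General Kernels}\label{sec4}
We now show that none of the above improvement in the asymptotic exponent
survives on the class (B). We first prescribe Bregman distances on a finite set,
and then use this freedom to build periodic orbits.

\subsection{Prescribing Bregman distances}
\begin{lemma}\label{interp}
Let $z_1,\dots,z_m\in\R^d$, not necessarily distinct, and let
$b_{ji}>\frac12\|z_j-z_i\|^2$ for $j\ne i$. Then there are distinct points
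$Z_i\in\{z_i\}\times\R^m$ and a smooth $1$-strongly convex function $\varphi$ on
$\R^{d+m}$ such that $\B_\varphi(Z_j,Z_i)=b_{ji}$. If, moreover, numbers $g_i$
and vectors $G_i$ satisfy
\begin{equation}\label{ic}
g_j\ge g_i+\ip{G_i}{Z_j-Z_i}+\B_\varphi(Z_j,Z_i)\qquad(j\ne i),
\end{equation}
then there is a finite function $g$ such that $g-\varphi$ is convex and
$G_i\in\partial g(Z_i)$ for all $i$.
\end{lemma}

\begin{proof}
Let $Z_i=(z_i,\lambda e_i)$, with $\lambda>0$ so small that
$b_{ji}>\frac12\|Z_j-Z_i\|^2$. These points are affinely independent. Hence
there are affine functions $\ell_i$ with $\ell_i(Z_i)=0$ and
$\ell_i(Z_j)=\frac12\|Z_j-Z_i\|^2-b_{ji}<0$ for $j\neq i$. The function
$\max_i\ell_i$ equals $\ell_i$ near $Z_i$. So does its convolution with a
nonnegative even mollifier of small support. Adding $\frac12\|\cdot\|^2$ to this
convolution gives $\varphi$. Finally, take
\[
g(z)=\max_i\{g_i+\ip{G_i}{z-Z_i}+\B_\varphi(z,Z_i)\}.
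\]
Then $g-\varphi$ is a maximum of affine functions, and by \eqref{ic} the $i$-th
term attains the maximum at $Z_i$.
\end{proof}

\subsection{Periodic orbits and the asymptotic factor}
\begin{theorem}\label{cycle}
For every $\epsilon\in(0,1]$, there is $\kappa_0$ with the following property.
If $\kappa\ge\kappa_0$ and $\max\{\mu,\tau\}\le\kappa/(1+\epsilon)$, then for
all $\gamma\in(0,\infty]$ and $\sigma\ge0$, the TBDA has a nonconstant periodic
orbit on some instance of {\rm(B)} with finite $f$ and $g$.
\end{theorem}

\begin{proof}
\emph{Step 1: the range of parameters.}
If $(2\mu+1)(2\tau+1)\le(1+2s)\kappa^2$, then \eqref{alpha} holds with $z=-1$,
$F=0$ and some $a\in(0,\kappa]$. This gives an orbit of period two. Assume the
opposite inequality. For large $\kappa$, both $2\mu+1$ and $2\tau+1$ are at most
$2\kappa$. Hence $s<3/2$ and $\mu,\tau\ge\kappa/5$. With $\theta=\tau/\gamma$,
\eqref{s} then gives, for large $\kappa$,
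\begin{equation}\label{range}
\min\{\mu,\tau,\gamma\}\ge\kappa/10,\qquad \sigma+\theta\le2 .
\end{equation}

\emph{Step 2: the first three coordinates.}
Let $\delta=\epsilon/8$, fix an even $n>4/\delta^2$, and put $\vartheta=\pi/n$.
Indices are taken modulo $n$. In $\R\times\C$, define
\[
\xi_k=\Big((-1)^k,\frac{e^{2ki\vartheta}}{\sqrt{\sin\vartheta}}\Big),\qquad
\eta_k=\Big((-1)^k,\frac{-ie^{(2k+1)i\vartheta}}{\sqrt{\sin\vartheta}}\Big).
\]
The first three coordinates of $x^k$ will be $\xi_k/\sqrt{(1+\epsilon)\mu}$.
Those of both $y^k$ and $\tilde y^{k+1}$ will be
$\eta_k/\sqrt{(1+\epsilon)\tau}$. Lemma \ref{interp} will supply the other
coordinates. Let $A$ be $(1+\epsilon)\sqrt{\mu\tau}$ times the identity on the
first three coordinates, and zero elsewhere. Then $\|A\|\le\kappa$, and
\[
\ip{Ax^k}{y^{k+m}}=C_m:=(-1)^m+\frac{\sin(2m+1)\vartheta}{\sin\vartheta}.
\]
Note that $C_0=2$ and $C_{-m-1}=-C_m$. Let $o_m=(1-(-1)^m)/2$, and put
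\[
K_m=\frac{\sin^2m\vartheta}{\sin^2\vartheta},\qquad T_m=K_m+o_m,\qquad
R_m=\frac{2o_m+2K_m\sin\vartheta}{1+\epsilon}.
\]
Then $T_{m+1}-T_m=C_m$ and $T_1=2$. In the first three coordinates, both
$\frac\mu2\|x^{k+m}-x^k\|^2$ and $\frac\tau2\|y^{k+m}-y^k\|^2$ equal $R_m$. We
have $K_m\ge1$ for $m\not\equiv0$, $2\sin\vartheta\le\delta$ and
$(1+\epsilon)^{-1}\le1-4\delta$. Hence $R_m\le(1-3\delta)T_m$. For large
$\kappa$, \eqref{range} gives
\begin{equation}\label{R}
(1+1/\gamma)R_m\le(1-2\delta)T_m .
\end{equation}

\emph{Step 3: two tables of distances.}
Let $P_1=T_1-2\delta$, and let $P_m=T_m$ for $m\not\equiv1$. Let
\[
Q_m=T_m-\sigma(C_m-2)+H_m,
\]
where $H_1=-2\delta$ and $H_m=\delta(n-m)$ for $2\le m\le n$. Thus $P_0=Q_0=0$.
Put $\bar C_m=(1+\sigma)C_m-\sigma C_{m+1}$, which is
$\ip{A\bar x^k}{y^{k+m}}$. We claim that, for $1\le m\le n-1$ and large
$\kappa$, we have $P_m>R_m$ and
\begin{align}
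P_{m+1}-P_m-P_1-(C_m-2)&>P_m/\mu,\label{c1}\\
Q_{m+1}-Q_m-Q_1-(\bar C_m-\bar C_0)&>Q_m/\tau,\label{c2}\\
Q_m-\theta\max\{C_m-2,0\}&>(1+1/\gamma)R_m.\label{c3}
\end{align}
The bound $P_m>R_m$ follows from \eqref{R}. The left-hand side of \eqref{c1} is
at least $2\delta$, and that of \eqref{c2} equals $H_{m+1}-H_m-H_1\ge\delta$.
Since $\sigma\le2$, the numbers $P_m$ and $Q_m$ are bounded in terms of
$\epsilon$ alone. So \eqref{c1} and \eqref{c2} follow from \eqref{range}.

For \eqref{c3}, first let $m=1$ or $m\ge n/2$. Then $C_m\le2$, so the left-hand
side is at least $(1-\delta)T_m$. If $2\le m<n/2$, then $H_m>2/\delta$ and
$C_m-2\le2\sqrt{K_m}$. In this case the left-hand side exceeds
\[
T_m-4\sqrt{K_m}+2/\delta\ge T_m-2\delta K_m\ge(1-2\delta)T_m .
\]
In both cases, \eqref{R} gives \eqref{c3}.

\emph{Step 4: the primal functions.}
Lemma \ref{interp} gives points $x^k$ and a kernel $\psi$ with
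$\mu\B_\psi(x^{k+m},x^k)=P_m$. To each $x^k$, we assign the value $0$ and the
subgradient required by \eqref{tbda}, namely
\[
-A^\top\tilde y^k-\mu\big(\nabla\psi(x^k)-\nabla\psi(x^{k-1})\big).
\]
We have $\ip{A(x^{k+m}-x^k)}{\tilde y^k}=2-C_m$. By \eqref{three}, condition
\eqref{ic} therefore follows from \eqref{c1}. This yields $f$.

\emph{Step 5: the dual functions.}
First let $\gamma<\infty$. For small $\nu,\iota>0$, Lemma \ref{interp} and
\eqref{c3} give $2n$ points $y^k,\tilde y^k$ and a kernel $\varphi$ such that,
for $m\not\equiv0$,
\begin{gather*}
\tau\B_\varphi(y^{k+m},y^k)=Q_m,\qquad
\tau\B_\varphi(\tilde y^{k+m+1},y^k)=Q_m+2\nu,\\
\tau\B_\varphi(y^{k+m},\tilde y^{k+1})
=\tau\B_\varphi(\tilde y^{k+m+1},\tilde y^{k+1})=R_m+\iota,\\
\tau\B_\varphi(y^k,\tilde y^{k+1})=\tau\B_\varphi(\tilde y^{k+1},y^k)=\iota .
\end{gather*}
We assign the value $0$ to $y^k$ and the value $-\nu$ to $\tilde y^{k+1}$. The
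subgradients that \eqref{tbda} requires at these points are, respectively,
\[
A\bar x^k-\tau\big(\nabla\varphi(y^k)-\nabla\varphi(y^{k-1})\big),\qquad
Ax^k-\gamma\big(\nabla\varphi(\tilde y^{k+1})-\nabla\varphi(y^k)\big).
\]
By \eqref{three}, condition \eqref{ic} involves only the prescribed numbers.
There are four cases.
\begin{itemize}
\item If $Z_i=y^k$ and $Z_j\in\{y^{k+m},\tilde y^{k+m+1}\}$ with $m\not\equiv0$,
then it holds strictly at $\nu=\iota=0$, by \eqref{c2}.
\item If $Z_i=\tilde y^{k+1}$ and $Z_j$ is as above, then it holds strictly at
$\nu=\iota=0$, by \eqref{c3}.
\item If $Z_i=y^k$ and $Z_j=\tilde y^{k+1}$, then it reads
$\nu\ge(1+1/\tau)\iota$.
\item If $Z_i=\tilde y^{k+1}$ and $Z_j=y^k$, then it reads
$\nu\ge(2\gamma+1)\iota/\tau$.
\end{itemize}
All four hold if we choose first $\nu$ and then $\iota$ small enough. This
yields $g$. If $\gamma=\infty$, then $\tilde y^{k+1}=y^k$, and we use only the
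points $y^k$ and the first case.

The periodic sequence satisfies all optimality conditions of \eqref{tbda}. Since
every subproblem is strongly convex, it is an orbit of the TBDA.
\end{proof}

\begin{theorem}\label{breg}
For every $\epsilon\in(0,1]$ and all sufficiently large $\kappa$,
\[
1+\frac1\kappa\le\omega_{\rm B}\le1+\frac{1+\epsilon}\kappa .
\]
\end{theorem}

\begin{proof}
The first inequality comes from the argument of \cite[Theorem 4.3]{YH}, which we
recall. Take $\mu=\gamma=\tau=\kappa$ and $\sigma=0$. Test the optimality
conditions of the three subproblems with $y^{k+1}$, $\hat x$ and $\hat y$,
respectively, and add them. Relative strong convexity and \eqref{three} give
\begin{align*}
\mathcal G(x^{k+1},\tilde y^{k+1})+(\kappa+1)E_{k+1}
&\le\kappa E_k+\ip{A\Delta x^{k+1}}{y^{k+1}-\tilde y^{k+1}}\\
&\quad-\kappa\B_\psi(x^{k+1},x^k)-\kappa\B_\varphi(y^{k+1},\tilde y^{k+1}).
\end{align*}
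The right-hand side is at most $\kappa E_k$, because the kernels are
$1$-strongly convex.

For the second inequality, let $\omega>1$ be attained by some parameters and
some constant $C$. Theorem \ref{cycle} gives
$\max\{\mu,\tau\}>\kappa/(1+\epsilon)$. Now take $A=0$, $y^0=\hat y$ and
$f(x)=\psi(x)=x^2/2+|x|^r/r$ on $\R$, where $r>2$. Then
$\psi'(x^N)=(1+1/\mu)^{-N}\psi'(x^0)$ and $\mathcal P(x^0)\le E_0$. Letting
$x^0\to\infty$ with $N$ fixed, we get
\[
(1+1/\mu)^{-Nr/(r-1)}=\lim E_N/E_0\le2C\omega^{-N}.
\]
Letting $N\to\infty$ and then $r\to\infty$ gives $\omega\le1+1/\mu$. The same
example in the dual variable gives $\omega\le1+1/\tau$, and the claim follows.
\end{proof}

\begin{remark}\label{gapB}
Theorem \ref{cycle} applies to \cite[Algorithm 3]{YH} whenever its input
satisfies $\omega\ge1+(1+\epsilon)/\kappa$. On the orbits constructed there, the
first coordinate of $\tilde y^k$ is a nonzero multiple of $(-1)^k$. Hence the
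averages \eqref{avg} do not converge, and the ergodic gap does not tend to zero.
\end{remark}

\section{Conclusions}\label{sec5}
Theorems \ref{lower}, \ref{upper}, \ref{general} and \ref{breg} establish
\eqref{rho} and \eqref{consts}. For regularized least squares with Euclidean
kernels, the best constant parameters are those at which an alternating
quadratic mode and a three-fold nonsmooth spiral decay equally fast. Over
general kernels, periodic orbits rule out any asymptotic improvement of the
exponent in \cite{YH}.

Two questions remain. The first is the exact asymptotic value of
$\kappa\ln\omega_{\rm E}$, which we have only located in $[3.2,2\sqrt3]$. The
second is what can be gained from variable parameters, from $\phi\ne\varphi$, or
from kernels adapted to $A$. Our lower bounds do not cover these choices.

\end{document}
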